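# How Long Does the Safest Trajectory Take? Travel-time Bounds for Minimum-violation Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum-violation planner first minimizes the level of unsafety and then the travel time. We show that the first minimum need not be attained, and ask how much travel time $T(\varepsilon)$ is needed to come within $\varepsilon$ of the infimum. The rules are stutter-invariant regular languages, and there are no hard obstacles. For analytic, bracket-generating, driftless vehicles that can reverse, with polyhedral regions in state space, $T(\varepsilon)$ is $O(1)$, $O(\log(1/\varepsilon))$ or $O(\varepsilon^{-\kappa})$ according as the degree of nonholonomy is one, two or more. The explicit exponent $\kappa$ depends on both the lengths and the nesting depths of Lie brackets. For every such nonholonomic vehicle whose bracket spans have constant rank, the rate is attained in a scene with two regions and one rule. In contrast, for two cars that can stop but cannot reverse, we give one rule, over rational quadratic conditions on their joint state, for which the infimum is not a computable number and $T(\varepsilon)$ has no computable bound.

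## I. Introduction

An autonomous vehicle sometimes cannot reach its destination without breaking a rule of the road. Reyes Castro et al. [1], building on [2], measure the breach by the *level of unsafety*: the least amount of time that must be erased from a trajectory so that the remainder obeys the rule. Their planner is designed to minimize this quantity, with travel time used only to break ties. Any gain in safety therefore justifies any delay. In one of their experiments, further computation does produce a safer but much longer route. It is natural to ask where this process ends.

In [1, Sec. III], an optimal trajectory is stated to exist whenever the goal is reachable. Later work has simplified the planner [3], moved to signal temporal logic [4], and approximated lexicographic optima and Pareto fronts [5]. For the rule "stay in a given set", the level of unsafety is the time of crisis of [6]. We know of no bound in this literature on the duration of nearly safest trajectories.

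The cost of nonholonomic motion in narrow spaces has been studied since the work on parking in [7]. Sharp estimates are known for following a curve inside a sub-Riemannian tube [8], [9], [10], with exponents given by the lengths of Lie brackets. Whether a boundary point can be reached in finite length is studied for the Heisenberg group in [11], and bounded-curvature paths among polygons can be forced to be very long [12]. In these works the vehicle never leaves the permitted set. Here it may leave at a price, and the rules have memory.

This paper proves three results, for stutter-invariant rules and without hard obstacles.

1. For reversible systems (Def. 1) in polyhedral scenes, any trajectory can be shortened to an explicit duration at a price of $\varepsilon$ in each rule (Thm. 9). The bound is logarithmic in $1/\varepsilon$ for a fleet of cars with reverse gear. It is of order $\varepsilon^{-n(n+2)}$ for a car with $n\ge1$ trailers away from singular configurations. In semialgebraic scenes it is polynomial.
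2. The polyhedral bound is sharp for *every* regular nonholonomic reversible system (Thm. 11). The exponent is not determined by the degree of nonholonomy. Motion that may leave a region is governed by bracket length, motion that stays inside is governed by bracket depth, and the best strategy can combine the two.
3. For two cars that can stop but not reverse, there is a semialgebraic scene in which no computable bound holds (Thm. 12).

Exact reachability is known to be undecidable for simple hybrid systems [13], even with open constraints [14]. This does not give the third result, because a planner may break the rule slightly and thereby corrupt a long computation. We arrange that such cheating never pays.

Sec. II fixes notation and Sec. III states the problem. Sec. IV describes the shortening algorithm, and Sec. V proves the theorems. Sec. VI works out examples.

## II. Preliminaries

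### A. Dynamical Systems

States lie in an open set $X\subset\mathbb R^d$, and angles are treated as real coordinates. The duration of a trajectory $x$ is written $\langle x\rangle$.

**Definition 1 (Reversible system).** Consider
$$\dot x=\sum_{k=1}^m u_kf_k(x),\qquad u\in U,$$
where the $f_k$ are real-analytic, and $U$ is compact and contains the coordinate vectors and their negatives. Each $f_k$ is a *bracket* of length $1$ and depth $0$. If $Y$ and $Z$ are brackets, so is $[Y,Z]$. Its length is the sum of their lengths, and its depth is one more than the larger of their depths. Put
$$L_i(x)=\operatorname{span}\{Y(x):\text{length}\le i\},\qquad D_j(x)=\operatorname{span}\{Y(x):\text{depth}\le j\},$$
with $L_0=\{0\}$. We call the system *reversible* if, for some $s$, $L_s(x)=\mathbb R^d$ for all $x\in X$. The least such $s$ is its *step*, or degree of nonholonomy. The system is *regular* if every $L_i$ and every $D_j$ has constant dimension.

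Note that $L_{j+1}\subset D_j\subset L_{2^j}$. An *arc* is a compact piece of an integral curve of some $\pm f_k$.

### B. Scenes and Rules

**Definition 2 (Scene).** A scene consists of finitely many disjoint semialgebraic *cells* with compact closure in $X$. The interior of each cell is nonempty, connected and dense in the cell. The rest of $X$ is the *outside*. Each cell carries a label, and the outside has a label of its own. The scene is *polyhedral* if each cell is a convex polytope, possibly with part of its boundary removed.

As in [1], we consider trajectories with finitely many changes of region. Finite concatenations of arcs have this property, by analyticity. A *block* of a trajectory is a maximal time interval, possibly a single instant, spent in one cell or in the outside. The labels of the blocks form a word.

A *rule* $\mathcal A$ is a regular language over the labels, with a weight $\varpi(\mathcal A)\ge1$. It contains the empty word and is *stutter-invariant*: repeating a letter, or deleting a repetition, does not affect membership. In every finite set $\Psi$ of rules, we assume that some rule accepts no word containing the outside label. The vehicle may enter any region, so obstacles are expressed by rules.

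### C. Level of Unsafety

**Definition 3 (Level of unsafety [1]).** The number $\lambda(x,\mathcal A)$ is $\varpi(\mathcal A)$ times the least total duration of a set of blocks whose erasure leaves a word in $\mathcal A$. Also, $\lambda(x,\Psi)=\sum_{\mathcal A\in\Psi}\lambda(x,\mathcal A)$.

By stutter-invariance, the value is unchanged if blocks may be cut into finitely many pieces that are erased separately. For the rule "never outside" with weight $1$, $\lambda$ is the time spent outside.

### D. Known Estimates

The first two facts are the two halves of the ball-box theorem for reversible systems; see [15, Ch. 2] and [9, Thm. 2.3 and Rem. 2.4].

**(F1)** Sufficiently close points $a,b$ of a compact subset of $X$ are joined by finitely many arcs of total duration at most $C|a-b|^{1/s}$.

**(F2)** Let the system be regular. Let $Z_1,\dots,Z_d$ be brackets of lengths $\ell_k$ such that, for each $i$, those with $\ell_k\le i$ form a basis of $L_i(q)$. If $a$ is near $q$ and $b$ is reached from $a$ in a short time $\tau$, then $b=\exp(\sum_k t_kZ_k)(a)$ with $|t_k|\le C\tau^{\ell_k}$, uniformly in $a$.

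**(F3)** (Pawłucki and Pleśniak [16].) Let $E$ be bounded, open and semialgebraic. There are $c>0$ and $m'\ge1$ such that every $a\in\overline E$ is the starting point of a polynomial curve $\gamma_a$, of degree bounded independently of $a$, with $\operatorname{dist}(\gamma_a(t),\mathbb R^d\setminus E)\ge ct^{m'}$ for $0\le t\le1$.

## III. Problem Formulation

The task is to travel from a state $s_{init}$ to a set $\mathcal S_{goal}$. We assume that it is feasible.

**Problem 4.** Let $\lambda^*$ be the infimum of $\lambda(x,\Psi)$ over trajectories that complete the task. Determine the growth, as $\varepsilon\to0$, of
$$T(\varepsilon)=\inf\{\langle x\rangle: x\text{ completes the task and }\lambda(x,\Psi)\le\lambda^*+\varepsilon\}.$$

Suppose that $\Psi$ is the highest priority class and $T(\varepsilon)\to\infty$. Then the problem of [1] has no solution. Moreover, every planner whose level of unsafety converges to $\lambda^*$ returns trajectories whose durations tend to infinity.

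**Definition 5 (Delay exponent).** For a reversible system, a pair $(i,j)$ of nonnegative integers is *deficient* if $L_i(x)+D_j(x)\ne\mathbb R^d$ for some $x\in X$. For $s\ge2$, put
$$\kappa=\max\{(i+1)\,j:(i,j)\text{ is deficient}\}.$$
Define
$$H(\varepsilon)=\begin{cases}1,&s=1,\\ \log(1/\varepsilon),&s=2,\\ \varepsilon^{-\kappa},&s\ge3.\end{cases}$$

Since $D_1=L_2$, we have $\kappa=0$ when $s=2$. When $s\ge3$, we have $3\le\kappa\le s(s-2)$.

## IV. Algorithm

In this section the system is reversible, and $K\subset X$ is a compact neighborhood of the closures of the cells. We construct two kinds of maneuver, combine them to cross a cell, and use these crossings to shorten a trajectory.

### A. Wide and Tight Maneuvers

Part (a) of the next lemma is the classical commutator construction. Part (b) iterates the Lie–Trotter commutator formula, using the same amplitude at every level.

**Lemma 6.** *Let $Y$ or $-Y$ be a bracket of length $i$ and depth $j$. For small $\delta>0$, there are two finite sequences of arcs, each taking $p$ to $p+\delta Y(p)+o(\delta)$ uniformly for $p\in K$:*

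*(a) a* wide *maneuver, of duration $O(\delta^{1/i})$;*

*(b) a* tight *maneuver, of duration $O(\delta^{1-j})$, that stays within $O(\delta)$ of $p$.*

*Proof.* Multiply the fields by a smooth cutoff equal to $1$ near $K$. Maneuvers then define diffeomorphisms of $\mathbb R^d$, and reversing a maneuver gives the exact inverse. In particular, it suffices to treat $+Y$. All estimates on maps below hold in every $C^r$ norm.

Suppose that $g=\mathrm{id}+\alpha Y+O(\alpha\tau)$ and $h=\mathrm{id}+\beta Z+O(\beta\tau)$, with $0<\alpha,\beta\le\tau$. Taylor's formula gives $h\circ g-g\circ h=\alpha\beta[Y,Z]+O(\alpha\beta\tau)$. Since $(g\circ h)^{-1}=\mathrm{id}+O(\tau)$,
$$k:=(g\circ h)^{-1}\circ h\circ g=\mathrm{id}+\alpha\beta[Y,Z]+O(\alpha\beta\tau).\tag{1}$$
Starting from arcs of duration $\tau$, induction on the length yields the map $\mathrm{id}+\tau^iY+O(\tau^{i+1})$ in time $O(\tau)$. Taking $\tau=\delta^{1/i}$ proves (a).

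For (b), we construct $\mathrm{id}+\delta Y+O(\delta^2)$ by induction on the depth. At depth $0$, one arc suffices. Given tight maneuvers $g,h$ for $Y,Z$, Eq. (1) gives $k=\mathrm{id}+E$ with $E=\delta^2[Y,Z]+O(\delta^3)$. Repeat $k$ exactly $N=\lfloor1/\delta\rfloor$ times.

The maps $v_n=k^n-\mathrm{id}$ satisfy $v_{n+1}=v_n+E\circ(\mathrm{id}+v_n)$. As long as $\|v_n\|_{C^r}\le1$,
$$\|E\circ(\mathrm{id}+v_n)-E\|_{C^r}\le C\delta^2\|v_n\|_{C^r}.$$
Hence $v_n=O(n\delta^2)$ for $n\le N$, and
$$v_N=NE+O(N^2\delta^4)=\delta[Y,Z]+O(\delta^2).$$
Each repetition starts within $O(\delta)$ of $p$ and consists of four tight maneuvers, so the whole path stays within $O(\delta)$ of $p$. Each level of depth multiplies the duration by $O(1/\delta)$.

For small $\delta$, both kinds of maneuver stay where the cutoff equals $1$. ∎

For $0\le i<s$, let $j(i)$ be the least $j$ for which $(i,j)$ is not deficient. We use two procedures.

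*1) Hopping:* $\mathtt{Hop}(y)$ moves exactly to a nearby point $y$, using (F1).

*2) Approaching:* $\mathtt{Approach}(y,\delta,i)$ may use wide maneuvers for brackets of length at most $i$ and tight maneuvers for brackets of depth at most $j(i)$. All have size $\delta$ and either sign. While the distance to $y$ exceeds $\Lambda\delta$, it executes the maneuver that ends closest to $y$.

**Lemma 7.** *There are $c_0,\Lambda,\delta_0>0$ with the following property. If $\delta\le\delta_0$, the procedure starts at $p$, and the closed ball $B(y,|p-y|)$ lies in $K$, then each maneuver of $\mathtt{Approach}$ reduces the distance to $y$ by at least $c_0\delta$.*

*Proof.* The finitely many available brackets span $\mathbb R^d$ at each point of $K$. By compactness and Lemma 6, some maneuver has a displacement of norm at most $C_0\delta$ whose component toward $y$ is at least $2c_0\delta$. If the current distance is $R$, the new squared distance is at most $R^2-4c_0\delta R+C_0^2\delta^2$. This is at most $(R-c_0\delta)^2$ when $R\ge\Lambda\delta$, where $\Lambda=C_0^2/(2c_0)>c_0$. ∎

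### B. Crossing a Cell

Let $P$ be a polyhedral cell whose interior contains the closed ball $B(o,r)$, and let $a,b\in\overline P$. Choose $\rho\in(0,1)$ with $(1-\rho)\operatorname{diam}P\le\rho r/4$. Put
$$t_k=\rho^k,\qquad a_k=a+t_k(o-a),\qquad b_k=b+t_k(o-b).$$
Let $n$ be least with $t_n\le\varepsilon^s$. For $k\le n$, let $i_k$ be the largest $i\le s-1$ with $t_k\le\varepsilon^i$. Thus
$$\rho\,\varepsilon^{i_k+1}\le t_k\le\varepsilon^{i_k}.\tag{2}$$
Alg. 1 starts at $a$ and uses a small constant $c>0$. The closer the vehicle is to $a$ or $b$, the more brackets it may follow by wide maneuvers.

```
Algorithm 1: Cross(P, a, b, ε)
1  Hop(a_n)
2  for k = n−1, …, 0 do Approach(a_k, c·t_k, i_k)
3  for k = 1, …, n   do Approach(b_k, c·t_k, i_k)
4  Hop(b)
```

**Lemma 8.** *Let $P$ be a cell. For small $\varepsilon$, any $a,b\in\overline P$ are joined by a finite sequence of arcs that visits the interior of $P$ and spends time at most $C\varepsilon$ off $P$. Its duration is at most $CH(\varepsilon)$ if $P$ is polyhedral, and at most $C\varepsilon^{-\nu}$ in general. The constants $C,\nu$ and the threshold for $\varepsilon$ do not depend on $a,b$.*

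*Proof.* Let $P$ be polyhedral and run Alg. 1. By convexity, the ball of radius $t_kr$ about $a_k$ or $b_k$ lies in the interior of $P$. For small $c$, the approach to a waypoint of index $k$ starts within
$$t_kr/4+\Lambda ct_k/\rho\le t_kr/2$$
of that waypoint. By Lemma 7, it uses a bounded number of maneuvers, all starting within $t_kr/2$ of the waypoint. For small $c$, the tight maneuvers therefore remain in $P$.

Only hops and wide maneuvers can leave $P$. The hops take time $O(t_n^{1/s})=O(\varepsilon)$. For each $i\ge1$, the wide maneuvers with $i_k=i$ take time $O(\sum_{k:i_k=i}t_k^{1/i})$. This geometric sum is $O(\varepsilon)$ by (2).

The tight maneuvers with $i_k=i$ take time $O(\sum_{k:i_k=i}t_k^{1-j(i)})$. By (2), this is
$$O(1)\ \text{ if }j(i)=0,\qquad O(\log(1/\varepsilon))\ \text{ if }j(i)=1,\qquad O\big(\varepsilon^{-(i+1)(j(i)-1)}\big)\ \text{ if }j(i)\ge2.$$
The second case requires $s\ge2$. In the third, $(i,j(i)-1)$ is deficient, so $s\ge3$ and the exponent is at most $\kappa$. The total is $O(H(\varepsilon))$.

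For a general cell, apply (F3) to its interior. The curves $\gamma_a$ are bounded and have bounded degree, so they are uniformly Lipschitz. Their endpoints $\gamma_a(1)$ lie in a compact subset of the connected interior. Hence $\gamma_a(\varepsilon^s)$ and $\gamma_b(\varepsilon^s)$ are joined by a path of bounded length and clearance at least $R=c'\varepsilon^{sm'}$.

Hop to the start of this path, approach $O(1/R)$ waypoints spaced at most $R/4$ apart using $i=0$ and $\delta=cR$, and hop to $b$. Only the hops can leave $P$, and they take time $O(\varepsilon)$. The duration is $O(R^{-j(0)})$. We call this procedure $\mathtt{Cross}$ as well. ∎

### C. Shortening a Trajectory

Given a trajectory $x$, fix an optimal set of erased blocks for each rule. Run the minimal deterministic automaton of each rule on the blocks that it keeps. A block is *free* if no rule erases it, so every free block lies in a cell. Its *type* consists of that cell and the states of all the automata after the block is read.

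```
Algorithm 2: Shorten(x, ε)
1  while some free block of the original trajectory remains do
2      I  ← the first remaining free block
3      I′ ← the last remaining free block of the same type
4      P ← their cell;  a ← x(inf I);  b ← x(sup I′)
5      replace the blocks from I through I′ by Cross(P, a, b, ε)
```

## V. Analysis

### A. Upper Bound

**Theorem 9.** *Fix a reversible system, a polyhedral scene and a set $\Psi$ of rules as in Sec. II. There is a constant $C$ such that, for every trajectory $x$ and every $0<\varepsilon\le1/2$, some trajectory $x'$ with the same endpoints satisfies*
$$\lambda(x',\mathcal A)\le\lambda(x,\mathcal A)+\varepsilon\ \ \text{ for all }\mathcal A\in\Psi,\qquad \langle x'\rangle\le\lambda(x,\Psi)+CH(\varepsilon).$$
*In particular, $T(\varepsilon)=O(H(\varepsilon))$. In a general scene, the same holds with $\varepsilon^{-\nu}$ in place of $H(\varepsilon)$, where $\nu$ depends on the system and the scene.*

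*Proof.* Run Alg. 2 with parameter $\varepsilon'$. No type is used twice, so there are at most $N$ replacements, where $N$ is the number of types.

For each rule, retain the old erasures on the surviving blocks. In each inserted crossing, keep exactly the parts that lie in its cell $P$. In the minimal automaton of a stutter-invariant language, reading a letter several times has the same effect as reading it once. The crossing therefore leaves each automaton in its state after $I$, which equals its state after $I'$. Thus every rule accepts, and
$$\lambda(x',\mathcal A)\le\lambda(x,\mathcal A)+\varpi(\mathcal A)NC\varepsilon'.$$

Each surviving block is erased by some rule, so these blocks last at most $\lambda(x,\Psi)$ in total. Take $\varepsilon'$ to be a small constant multiple of $\varepsilon$ and apply Lemma 8. The bound on $T$ follows by starting from a trajectory with $\lambda(x,\Psi)\le\lambda^*+\varepsilon/2$. ∎

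The estimate holds for each rule separately, so it covers all priority classes at once.

### B. Lower Bound

We first find a function that changes slowly along every trajectory in a small Euclidean ball. We place the point of interest at the origin.

**Lemma 10.** *Let the system be reversible and regular, and let the covector $\alpha$ annihilate $D_j(0)$. There is a smooth function $\phi$ near $0$ with $\phi(0)=0$, $d\phi(0)=\alpha$, and $|f_k\phi(x)|\le C|x|^{j+1}$ for all $k$.*

*Proof.* Choose brackets $Y_1,\dots,Y_d$ of depths $h_1\le\dots\le h_d$ such that, for each $h$, those of depth at most $h$ form a basis of $D_h(0)$. By regularity, they form a basis of $D_h(x)$ for $x$ near $0$. Introduce coordinates $t$ by
$$x=e^{t_1Y_1}\circ\dots\circ e^{t_dY_d}(0).$$
Then $\partial x/\partial t_b$ is the value at $x$ of the field
$$(e^{t_1Y_1})_*\cdots(e^{t_{b-1}Y_{b-1}})_*Y_b.$$

Expand this field in powers of $t$. A coefficient of order $k$ is a multiple of a $k$-fold bracket of $Y_b$ with fields of depth at most $h_b$. It has depth at most $h_b+k$, so its $Y_a$-component vanishes identically when $k<h_a-h_b$. Writing $\partial x/\partial t_b=\sum_aM_{ab}(t)Y_a(x)$, we obtain $M(0)=I$ and $M_{ab}=O(|t|^{h_a-h_b})$.

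For $t\ne0$, let $S=\operatorname{diag}(|t|^{h_a})$. The matrix $S^{-1}MS$ is bounded and has determinant near $1$, so its inverse is bounded. Hence $(M^{-1})_{ab}=O(|t|^{h_a-h_b})$. Each $f_k$ is a smooth combination of the $Y_b$ of depth $0$, and therefore $f_kt_a=O(|t|^{h_a})$.

Finally, $\alpha$ is a linear combination of the $dt_a(0)$ with $h_a\ge j+1$. Let $\phi$ be the same combination of the $t_a$. ∎

**Theorem 11.** *For every regular reversible system with $s\ge2$, there are a polyhedral scene with two cells and a task such that, for the single rule "never outside", $\lambda^*=0$ is not attained and $T(\varepsilon)=\Theta(H(\varepsilon))$.*

*Proof.* Take a deficient pair $(i,j)$ with $(i+1)j=\kappa$. Place the origin at a point where some covector $\alpha\ne0$ annihilates $L_i+D_j$, and take $\phi$ from Lemma 10.

Let $P_+$ be a small $d$-simplex with a vertex at $0$ and with $\alpha>0$ on $P_+\setminus\{0\}$. Put $P_-=-P_+$. Then
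$$c|x|\le\pm\phi(x)\le C|x|\qquad\text{on }P_\pm.\tag{3}$$
The cells are $P_+$ and $P_-\setminus\{0\}$. The start is interior to $P_+$, and the goal is a closed ball interior to $P_-$. Crossing $P_+$ to the origin and then crossing $P_-$ shows, by Lemma 8, that $\lambda^*=0$.

Consider a trajectory that completes the task and spends time at most $\varepsilon$ outside, where $\varepsilon$ is small. Suppose that one excursion outside lasts for time $\tau$ and goes from $a$ to $b$, both in $P_+\cup P_-$. By (F2), $b=\exp(\sum t_kZ_k)(a)$ with $|t_k|\le C\tau^{\ell_k}$. Since the $Z_k$ form a frame, also $|t|\le C|b-a|$. The integral curve of $\sum t_kZ_k$ from $a$ to $b$ thus stays within $C\max(|a|,|b|)$ of the origin.

For $\ell_k\le i$, we have $Z_k\phi(0)=0$. Integrating $d\phi$ along this curve therefore gives
$$|\phi(b)-\phi(a)|\le C\tau\max(|a|,|b|)+C\tau^{i+1}.$$
Let $m_0$ be the least absolute value of a number between $\phi(a)$ and $\phi(b)$. By (3), $\max(|a|,|b|)\le C(m_0+|\phi(b)-\phi(a)|)$. As $\tau$ is small, we conclude that
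$$|\phi(b)-\phi(a)|\le C(\tau m_0+\tau^{i+1}).\tag{4}$$

Put $z=R\varepsilon^{i+1}$, where $R$ is a large constant, and define
$$\Gamma(u)=\int_0^u\frac{z^j}{(z+|v|)^{j+1}}\,dv.$$
Inside the cells, Lemma 10 and (3) show that $\Gamma(\phi(x(t)))$ changes at rate at most $Cz^j$. Since $\Gamma'(u)\le1/(z+|u|)$, Eq. (4) shows that an excursion changes it by at most $C\tau+C\tau^{i+1}/z$.

For a fixed $\phi_0>0$, we have $\phi\ge\phi_0$ at the start and $\phi\le-\phi_0$ on the goal. Summing over the trajectory gives
$$2\Gamma(\phi_0)\le Cz^j\langle x\rangle+C\varepsilon+C/R,$$
with $C$ independent of $R$ and $\varepsilon$.

If $s=2$, then $j=0$ and $\Gamma(\phi_0)=\log(1+\phi_0/z)$, so $\langle x\rangle\ge c\log(1/\varepsilon)$. If $s\ge3$, then $j\ge1$ and $\Gamma(\phi_0)\to1/j$ as $\varepsilon\to0$. For large fixed $R$, this gives $\langle x\rangle\ge cz^{-j}=c'\varepsilon^{-\kappa}$.

Thm. 9 supplies the matching upper bound. Since $T(\varepsilon)\to\infty$, the infimum is not attained. ∎

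### C. Cars without Reverse Gear

A *forward car* obeys
$$\dot x=v\cos\theta,\qquad\dot y=v\sin\theta,\qquad\dot\theta=vu,\qquad 0\le v\le1,\quad|u|\le1.$$
It is a Dubins car that may stop. We consider two such cars, with joint state in $\mathbb R^6$, and ignore collisions.

**Theorem 12.** *For two forward cars, there are a scene, a task and a single rule for which $\lambda^*$ is not attained and is not a computable real number. No computable function of $n$ bounds $T(1/n)$. The labels and the task are specified by rational data and inequalities of degree at most two.*

The cars take turns storing the state of a computation. Each successful computation earns a tiny reward, and rewards accumulate toward a noncomputable limit of the kind introduced by Specker [17]. Amplification by repetition is used in a similar spirit for probabilistic automata by Condon and Lipton [18].

*Proof.* **1) A parked car as a memory.** Write the state of one car as $p=(z,w)$, where $z=-2x$ and $w=(\sigma,\mu)=(y,\theta)$. Using the maximum norm, call the car *parked* if $|z|\le1$ and $\|w\|\le1/2$. The function
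$$\Delta(p,p')=\max\{0,\ z-z'+\|w-w'\|\}$$
satisfies the triangle inequality. Along a trajectory, $\dot z+\|\dot w\|\le v(1-2\cos\theta)$. This is at most $0$ for a parked car and at most $3$ in general. Hence, for $t_1\le t_2$,
$$\Delta(p(t_2),p(t_1))\le3\cdot(\text{time not parked during }[t_1,t_2]).\tag{5}$$

**2) A queue machine.** Let $\beta_1\beta_2\dots$ be the characteristic sequence of the halting set. Let $W$ be the set of binary words $\mathbf u$ that are lexicographically at most $\beta_1\dots\beta_{|\mathbf u|}$. This set is recursively enumerable.

Queue machines are universal [19]. Take one that, started on $\mathbf u\#$, accepts exactly when $\mathbf u\in W$, and only after removing its whole input. Each step removes one symbol and appends a word. Introduce a new blank symbol and pad every appended word to a common length $J\ge3$. On removing a blank, the machine keeps its control state and appends $J$ blanks.

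Identify the symbols with the odd digits $1,3,\dots,B-2$ in an odd base $B\ge9$. The blank is the digit $1$, and the two bits are the digits $3$ and $5$, in this order. A queue $e_1\dots e_L$ has *value* $\xi=\sum e_kB^{-k}\in(0,1)$ and is encoded by $\sigma=B^{-L}$ and $\mu=\sigma\xi$. Let $w_0$ encode a single blank.

Let $\omega$ be the value of the infinite queue consisting of a blank followed by $\beta_1\beta_2\dots$. All its digits are odd, so sufficiently accurate approximations determine them. Thus $\omega$ is not computable.

**3) Moves.** A *move* is a map $F(z,w)=(z+g(z,w),G(w))$ from the following table. In the third row, $E=\sum_{k=1}^Je_kB^{1-k}<B$.

| Move | $G(\sigma,\mu)$ | $g$ |
|---|---|---|
| write $e$ | $(\sigma/B,\ \mu/B+e\sigma^2/B^2)$ | $0$ |
| test | as for write $\#$ | $\min(0,\mu-\sigma z)/8$ |
| step: remove $e$, append $e_1\dots e_J$ | $B^{1-J}(\sigma,\ B\mu-e\sigma+E\sigma^2)$ | $0$ |
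| collect | $w_0$ | $\min(\mu,\sigma-\mu)/8$ |

For $|z|\le1$ and $|\sigma|\le1/2$, the Lipschitz constants of $G$ in the four rows are at most $2/B$, $2/B$, $3/B$ and $0$. Those of $g$ with respect to $w$ are at most $0$, $1/4$, $0$ and $1/4$. In each row the sum is at most $1/2$.

Also, $z\mapsto z+g(z,w')$ has slopes in $[1/2,1]$ when $0<\sigma'\le1/2$. So, for parked $p$ and any $p'$ with $0<\sigma'\le1/2$, there is $\gamma\in[1/2,1]$ with
$$\Delta(Fp,Fp')\le\max\{0,\ \gamma(z-z')+\tfrac12\|w-w'\|\}\le\Delta(p,p').\tag{6}$$

**4) Exact execution.** A *round* writes the bits of a word $\mathbf u$, tests, performs steps along a path of the finite control from its initial state to an accepting state, and collects. The removed symbols are guessed, and the round is *valid* if all guesses are right. A *program* is a sequence of rounds, executed from $p_0=(0,w_0)$. Programs form a regular language of moves, and $0<\sigma\le1/B$ throughout their execution.

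A step changes $\xi=\mu/\sigma$ to $B\xi-e+\sigma E$. After the first wrong guess, $\xi$ differs from a number in $(0,1)$ by a nonzero even integer. Thus $\xi>2$ or $\xi<-1$. Later steps preserve these inequalities, because $0<\sigma E<1$. The collected amount is then negative, so an invalid round cannot increase $z$.

Now take a valid round, so that $\mathbf u\in W$. Put $L=|\mathbf u|+1$, let $q$ be the value of a blank followed by $\mathbf u$, and put $q^+=q+B^{-L-1}$. Then $q^+<\omega$.

The test subtracts $B^{-L}\max(0,z-q)/8$ from $z$. The final queue has at least $2L+1$ symbols, so the collected amount lies in $(0,B^{-2L-1}/8]$. The new value of $z$ is therefore at most
$$z-\tfrac18B^{-L}\big(\max(0,z-q)-B^{-L-1}\big)\le\max(z,q^+).$$
The last inequality holds because the left side is increasing in $z$, equals $q^+$ at $z=q^+$, and is at most $z$ beyond that point.

Let $\omega_N$ be the maximum of $0$ and the numbers $q^+$ of valid rounds with at most $N$ moves. It is a rational number computable from $N$, and $\omega_N<\omega$. Every program with at most $N$ moves ends with $z\le\omega_N$.

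Conversely, a valid round adds a fixed positive amount whenever $z\le q$. Repeating it raises $z$ above $q$, and $q$ can be arbitrarily close to $\omega$.

**5) The rule and the scene.** Both cars start at $p_0$. The goal is that one of them has $x\ge7/3$. One car, initially the first, is the *holder*, and the other is the *runner*. The rule has weight $1$. Apart from the empty word, it accepts the words in which the holder is always parked and the cars enact some program as follows.

- For each move $F$, the runner first visits $x\ge2$. Later, both cars are parked and $\Delta(p_{runner},Fp_{holder})=0$. At that moment the roles are exchanged.
- After the last round, the word ends with a letter at which $1\le x_{runner}\le2+z_{holder}/3$.

A nondeterministic finite automaton checks this. Its self-loops absorb repeated letters, and consecutive events cannot hold at the same letter. The rule is therefore stutter-invariant.

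The conditions above define closed sets, described by rational polynomials of degree at most two. Remove the zero sets of these polynomials from a large open rational box. Take the components as cells, and assign each removed point to the first component whose closure contains it. Label each cell by the conditions that hold on its component. A label then asserts a condition only at points where it holds, and at all points interior to the set where it holds.

**6) Lower bound on the level of unsafety.** Let a trajectory complete the task in time at most $N$, and fix an optimal erasure. If everything is erased, then $\lambda\ge7/3$. Otherwise the kept blocks enact a program. It has at most $N$ moves, since each move takes time at least $3/2$.

Compare the holder's state $p$ with the state $p'$ of the exact execution of this program. By (5) between exchanges and (6) at exchanges, $\Delta(p,p')$ is at most three times the time erased so far.

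Let $\eta$ be the time erased before the last kept block. At the end of that block, $z_{holder}\le\omega_N+3\eta$. Both cars then have $x\le2+\omega_N/3+\eta$. Reaching the goal takes further time at least $(1-\omega_N)/3-\eta$, all of it erased. In either case,
$$\lambda\ge(1-\omega_N)/3>(1-\omega)/3.\tag{7}$$

**7) Upper bound on the level of unsafety.** Repeat a valid round until $z>q$, and let $(z_k,w_k)$ be the states of the exact execution. They are interior to the parking region. For small $\zeta>0$, let the cars park in turn at $(z_k-k\zeta,w_k)$. Since the slopes in Step 3 are at most $1$, every exchange condition holds strictly.

The holder stands still while the runner visits $x>2$ and returns. A forward car can join any two states of a bounded set by a path of bounded length, namely a Dubins path [20] together with full circles. Hence one box suffices for all programs.

Finally, the runner drives with heading $0$ through $x=2+z_{holder}/3-\zeta$ to the goal. Only the time after this point needs to be erased. Letting $\zeta\to0$ and then $q\to\omega$ gives
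$$\lambda^*=(1-\omega)/3.$$

This number is not computable, and by (7) it is not attained. If a computable integer function $N(n)$ exceeded $T(1/n)$, Eq. (7) would give $0<\omega-\omega_{N(n)}\le3/n$. Then $\omega$ would be computable, a contradiction. ∎

## VI. Examples

*Case 1: Cars with reverse gear.* Allow $-1\le v\le1$. Any fleet of such cars is regular and has step $2$. Its worst-case travel time in polyhedral scenes is therefore $\Theta(\log(1/\varepsilon))$, and it is polynomial in every semialgebraic scene.

For one car, nonattainment does not require cells that touch at a vertex. Let the only cell be a closed polytope $P$ with a vertex at the origin, contained in $\{|x|\le y/4,\ |\theta|\le y/4,\ y\le1\}$. Start in its interior and use the rule "never outside". The goal is $\{h\le-g\}$, where $h=y\cos\beta-x\sin\beta$, $|\beta|\le1/2$ and $g>0$.

From a state of $P$ with heading $\theta$, the largest possible decrease of $h$ in time $\tau$ is
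$$\int_0^\tau\sin\big(\min(|\theta-\beta|+t,\ \pi/2)\big)\,dt,$$
which is $1$-Lipschitz in $\theta$. On $P\setminus\{0\}$, we have $h>|\theta|$. So the origin is the unique point of $P$ closest in time to the goal, and by Lemma 8 its travel time equals $\lambda^*$.

To attain $\lambda^*$, the car would have to reach the origin without leaving $P$. This is impossible, since $|\dot y|\le|\theta|\le y/4$ in $P$. When the defining inequalities are strict away from the origin, the example survives small perturbations of the vertices and of the goal half-plane, because a rigid motion returns the distinguished vertex to the origin.

*Case 2: Trailers.* Consider the chained system $\dot x_1=u_1$, $\dot x_2=u_2$, and $\dot x_k=x_{k-1}u_1$ for $3\le k\le s+1$. Apart from $f_1$, its nonzero brackets are $\pm\partial_k$, of length $k-1$ and depth $k-2$. Hence $D_j=L_{j+1}$ and $\kappa=s(s-2)$.

A unicycle-type car with $n$ trailers and hitch angles in $(-\pi/2,\pi/2)$ is locally equivalent to this system with $s=n+2$ [21]. The spaces $L_i$ and $D_j$ are preserved by this equivalence. The worst-case travel time is therefore $\Theta(\varepsilon^{-n(n+2)})$ for $n\ge1$. The exponent is $3$ for one trailer and $8$ for two.

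*Case 3: Equal step, different exponent.* Consider $\dot M=M\sum_ku_kE_{k,k+1}$ on upper triangular $(s+1)\times(s+1)$ matrices with unit diagonal, where the $E_{k,l}$ are matrix units. In the left-invariant frame, $L_i$ consists of the first $i$ superdiagonals and $D_j$ of the first $2^j$. The step is again $s$, but
$$\kappa=s(\lceil\log_2s\rceil-1).$$
For $s=4$ this is $4$, compared with $8$ in Case 2.

*Case 4: A Dubins car at constant speed.* The vehicle of [1] can also lack a safest trajectory. Take the heading modulo $2\pi$. Let $r$ be the distance to the center of a roundabout, and let $\psi$ be the heading measured outward from the counterclockwise tangent. Then $\dot r=\sin\psi$ and $\dot\psi=(\cos\psi)/r-u$. The rule is to remain in $\{r\ge3/2,\ |\psi|\le2-r\}$, and the goal is $r=2$.

Start at $r=7/4$ on the spiral $\sin\psi=(2-r)/4$. Following it requires $u=(\cos\psi)/r+(\tan\psi)/4\in(0,1)$ and obeys the rule. Driving straight once $r=2-\eta$ reaches the goal in time at most $2\sqrt\eta$, so $\lambda^*=0$. However, a trajectory that obeys the rule has $\dot r\le2-r$ and never arrives.

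## VII. Conclusions

Giving safety strict priority over time can make the travel time diverge. For regular reversible vehicles in polyhedral scenes without hard obstacles, the worst-case rate is determined by the lengths and depths of Lie brackets, and additional rules affect only the constant. A planner for such a vehicle can impose a deadline of order $H(\varepsilon)$ and lose at most $\varepsilon$ in safety. For two forward cars in a semialgebraic scene, there may be no computable deadline and no algorithm that approximates $\lambda^*$ to a prescribed accuracy. We have not determined the worst-case rate for a single Dubins car, or the effect of hard obstacles.
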